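\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\UpDown}{\texttt{UpDown}}
\newcommand{\ReLU}{\texttt{ReLU}}

\title{A Countdown Proof of Universality for the \UpDown\ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-depth neural network computes its output by solving an ordinary differential equation. Vialard, Kwitt, Wei and Niethammer showed that one such network, the \UpDown\ model, approximates the flow of any time-continuous Lipschitz vector field. Their argument combines Cybenko's theorem, a partition of time, two embedding lemmas and a stability estimate. We replace all of these by an explicit choice of weights in which each hidden unit is a countdown timer. The unit drives the output until it reaches zero, and thereby produces an exponential of an affine function of the input. Weierstrass's polynomial approximation theorem finishes the proof. No approximation theorem for neural networks is assumed. The same argument approximates every continuous map, as the authors of the model conjectured.
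\end{abstract}

\section{Introduction}

In a neural ODE \cite{chen}, depth is a time variable and the weights act as controls. A basic question about such a model is which maps these controls can reach. For their shooting formulation of deep learning, Vialard et al.~\cite{vialard} needed an expressive model that is linear in its weights. They introduced the \UpDown\ model
\begin{equation}\label{eq:updown}
\begin{cases}
\dot\x(t)=\theta_1(t)\sigma(\vv(t))+b_1(t), & \x(0)=\xi,\\
\dot\vv(t)=\theta_2(t)\x(t)+b_2(t)+\theta_3(t)\sigma(\vv(t)), & \vv(0)=g(\xi),
\end{cases}
\qquad 0\le t\le T.
\end{equation}
Here $\xi\in\R^d$ is the input, $\vv(t)\in\R^{\alpha d}$ is a hidden state, and the activation $\sigma$ acts on each coordinate. A \emph{parameterization} consists of the integer inflation factor $\alpha\ge1$, the affine map $g$, and the weights $\theta_1,\theta_2,\theta_3,b_1,b_2$.

The main theorem of \cite{vialard} says that $\xi\mapsto\x(T)$ can approximate the flow of a given vector field uniformly on a compact set. Its proof imitates the vector field, and must then control how errors propagate. However, the hidden state already knows the input at time zero, so it has no need to observe $\x(t)$. Hence \emph{we switch off the feedback and let the hidden state decrease at constant speed}. The model can then be solved in closed form.

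This note makes three \textbf{contributions}: 1) we derive the universality theorem of \cite{vialard} from Weierstrass's theorem and one elementary integral; 2) the same proof gives universality among all continuous maps, which is conjectured in \cite[Appendix~E]{vialard}; 3) a short independent supplement covers every continuous non-polynomial activation and all intermediate times.

\section{Related work}

Our argument connects two lines of work: 1) universality of neural ODEs and 2) approximation by ridge functions.

\textbf{Approximating the vector field.}
The proof in \cite[Appendix~E]{vialard} is the only earlier one we know for the \UpDown\ model. It partitions time and applies Cybenko's theorem \cite{cybenko} on each piece. One lemma embeds a single-hidden-layer flow in \eqref{eq:updown}, a second adds hidden variables at each jump of the weights, and Gr\"onwall's inequality compares the flows. Li et al.~\cite{li} study a model whose thresholds move linearly in time, as ours do, and also argue through shallow universality and Gr\"onwall's inequality. Cai and Tai \cite{cai} treat flows without extra dimensions by splitting and Lie brackets. In contrast, our proof never compares two vector fields.

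\textbf{Networks without feedback.}
Storing the input in one block of variables while another block accumulates the output is a known device; see Zhang et al.~\cite{zhang}. The closest work to ours is that of Aizawa, Kimura and Matsui \cite{aizawa}, in which a linearly evolving block drives a second block through $\sigma$. Both constructions reproduce a feedforward network whose universality is taken as known. The second achieves a fixed width, using paths of invertible matrices and mollification. We use the same triangular structure, but do not need a network to reproduce. Kuehn and Kuntz \cite[Corollary~3.4]{kuehn} also start directly from polynomial approximation, with vector fields designed to generate monomials.

\textbf{Ridge functions.}
Our two analytic ingredients are classical. One is the density of exponential sums \cite{diaconis,pinkus}. The other is to write a function of one variable as a superposition of steps and to replace the steps by steep sigmoids \cite{barron,telgarsky}. In a shallow network this superposition must be discretized, with one neuron per threshold. Our observation is that in \eqref{eq:updown} the threshold can be time itself, so that a single unit computes the whole integral. The supplement on general activations uses the mollification argument of Leshno et al.~\cite{leshno} (see also \cite[\S3]{pinkus}), which we write out in full.

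\section{Countdown formulation of the \UpDown\ model}

\subsection{Choices of activation and parameterization}\label{sec:choices}

\textbf{Activation.}
Call $\sigma$ \emph{sigmoidal} if it is continuous and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Such a function is bounded. The theorem in \cite{vialard} does not name its activation. Its proof cites Cybenko's theorem for sigmoidal functions, and its experiments use the \ReLU, $\sigma(s)=\max(s,0)$. Our main proof covers both. Appendix~\ref{app:general} covers all continuous non-polynomial functions. These include every continuous activation to which the original argument could be extended, since shallow networks with a polynomial activation have bounded degree.

\textbf{Parameterization.}
We always take $\theta_2=\theta_3=0$, with the other weights continuous in $t$. Then \eqref{eq:updown} has a unique solution on $[0,T]$, found by integrating first $\dot\vv$ and then $\dot\x$. Any finite number of hidden units is allowed, because we can reach a multiple of $d$ by adding units whose columns in $\theta_1$ vanish. The choice of $g$ is part of the model in \cite[\S3.2]{vialard}, and the original proof uses it too.

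\subsection{Hidden units as timers}

Let $H$ be the indicator function of $(0,\infty)$. Consider a unit with activation $H$ that starts at $\tau\in[0,T]$ and decreases at unit speed. It is active exactly until time $\tau$. With outgoing weight $re^{rt}$, its total contribution to the output is
\begin{equation}\label{eq:timer}
\int_0^T re^{rt}H(\tau-t)\ud t=\int_0^\tau re^{rt}\ud t=e^{r\tau}-1 .
\end{equation}
If $\tau$ is affine in the input, this is one term of an exponential sum, up to a constant. Appendix~\ref{app:main} turns this identity into a proof of the theorem.

\begin{theorem}[{\cite[Theorem~1]{vialard}}]\label{thm:main}
Let $\sigma$ be sigmoidal or the \ReLU, let $C\subset\R^d$ be compact, and let $T>0$. Let $w(t,\cdot)$ be a vector field, continuous in time and Lipschitz in space uniformly in time, with flow $\varphi(t,\xi)$ for $(t,\xi)\in[0,T]\times C$. For every $\varepsilon>0$, some parameterization of \eqref{eq:updown} satisfies
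\[
\sup_{\xi\in C}\|\varphi(T,\xi)-\x(T)\|\le\varepsilon .
\]
\end{theorem}

It does not matter whether $w$ is given on all of $\R^d$ or only on a set containing the trajectories, since the proof uses only the continuity of the flow.

\section{Discussion and Conclusions}

Universality of the \UpDown\ model follows from a single explicit solution. The time partition, both embedding lemmas and the comparison of flows are unnecessary. So is Cybenko's theorem, along with the Hahn--Banach, Riesz representation and Fourier arguments behind it. The conclusion is also stronger: the target need not be injective, and the only time dependence in the weights is one scalar factor $e^{rt}$.

Like the original theorem, our results assert that suitable weights exist, with no bound on their size or on $\alpha$. They do not address the question in \cite{vialard} of whether $\alpha=1$ suffices, or the separate question of restricting the weights to solutions of the shooting equations.

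\appendix

\section*{Supplementary material}

\S\ref{app:main} contains the complete proof of Theorem~\ref{thm:main}. \S\ref{app:general} gives the extension to other activations and to intermediate times. Beyond elementary analysis, we use two textbook facts:
\begin{itemize}
\item \emph{Weierstrass's theorem.} A continuous real function on a compact subset of $\R^n$ is a uniform limit of polynomials. We apply this coordinatewise to vector-valued maps.
\item \emph{Continuity of flows.} For $w$ as in Theorem~\ref{thm:main}, the flow $\varphi$ is continuous on $[0,T]\times C$.
\end{itemize}

\section{Universality of the \UpDown\ model}\label{app:main}

Theorem~\ref{thm:main} is the case $F=\varphi(T,\cdot)$ of the following statement.

\begin{proposition}\label{prop:maps}
Let $\sigma$ be sigmoidal or the \ReLU, let $C\subset\R^d$ be compact, and let $F:C\to\R^d$ be continuous. For all $T,\varepsilon>0$, some parameterization of \eqref{eq:updown} satisfies $\|F(\xi)-\x(T)\|\le\varepsilon$ for all $\xi\in C$.
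\end{proposition}

\begin{proof}
\emph{The target.}
Apply Weierstrass's theorem in the coordinates $(e^{\xi_1},\dots,e^{\xi_d})$. It shows that $F(\xi)-\xi$ is within $\varepsilon/2$, on $C$, of a combination of finitely many exponentials $e^{k_j\cdot\xi}$ with coefficients in $\R^d$. Fix $r>0$ so large that each affine function $\tau_j(\xi)=T/2+k_j\cdot\xi/r$ maps $C$ into $[0,T]$. Since $e^{r\tau_j(\xi)}=e^{rT/2}e^{k_j\cdot\xi}$, there are $a_1,\dots,a_N\in\R^d$ such that
\[
E(\xi)=\xi+\sum_{j=1}^N a_je^{r\tau_j(\xi)}
\qquad\text{satisfies}\qquad
\sup_C\|F-E\|\le\varepsilon/2 .
\]

\emph{The weights.}
Let $\sigma$ be sigmoidal. For $\lambda>0$, take $N$ hidden units, $\theta_2=\theta_3=0$, and
\[
v_j(0)=\lambda\tau_j(\xi),\qquad
b_2=-\lambda(1,\dots,1)^\top,\qquad
\theta_1(t)=re^{rt}\,[\,a_1\ \cdots\ a_N\,],\qquad
b_1=\frac1T\sum_{j=1}^N a_j .
\]
Then $v_j(t)=\lambda(\tau_j(\xi)-t)$, and so
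\begin{equation}\label{eq:solution}
\x(T)=\xi+\sum_{j=1}^N a_j\Big(1+\int_0^T re^{rt}\,\sigma\big(\lambda(\tau_j(\xi)-t)\big)\ud t\Big).
\end{equation}

\emph{The error.}
By \eqref{eq:timer}, the same expression with $H$ in place of $\sigma$ equals $E(\xi)$. Subtracting, and substituting $s=\tau_j(\xi)-t\in[-T,T]$, gives
\[
\|\x(T)-E(\xi)\|\le re^{rT}\sum_{j=1}^N\|a_j\|\int_{-T}^{T}|\sigma(\lambda s)-H(s)|\ud s .
\]
The right-hand side does not depend on $\xi$, and it tends to $0$ as $\lambda\to\infty$ by bounded convergence. Choose $\lambda$ so that it is at most $\varepsilon/2$.

If $\sigma$ is the \ReLU, then $S(s)=\sigma(s+1)-\sigma(s)$ is sigmoidal. Replace unit $j$ by two units starting at $\lambda\tau_j(\xi)+1$ and $\lambda\tau_j(\xi)$, both with drift $-\lambda$, and with columns $re^{rt}a_j$ and $-re^{rt}a_j$ in $\theta_1$. This yields \eqref{eq:solution} with $S$ in place of $\sigma$, and the same estimate applies.
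\end{proof}

\section{General activations and intermediate times}\label{app:general}

In this section, $\sigma$ is any continuous function that is not a polynomial. We again use no feedback, and now hold the hidden state constant. The lemma and its method are classical \cite{leshno,pinkus}.

\begin{lemma}\label{lem:monomials}
Let $C\subset\R^d$ be compact, and let $V$ be the uniform closure on $C$ of the span of the functions $\xi\mapsto\sigma(k\cdot\xi+c)$, where $k\in\R^d$ and $c\in\R$. Then $V$ contains every monomial $\xi^m$.
\end{lemma}

\begin{proof}
Let $n=|m|$. There are $\rho\in C_c^\infty(\R)$ and $c\in\R$ such that the smooth function $h=\sigma*\rho$ has $h^{(n)}(c)\ne0$. Otherwise all mollifications of $\sigma$ would lie in the finite-dimensional space of polynomials of degree less than $n$, and so would their locally uniform limit $\sigma$.

For each $k$, the function $\xi\mapsto h(k\cdot\xi+c)=\int\sigma(k\cdot\xi+c-s)\rho(s)\ud s$ is a uniform limit on $C$ of Riemann sums, so it lies in $V$. Its successive partial derivatives in $k$ are uniform limits on $C$ of difference quotients, so by induction they lie in $V$ too. At $k=0$, the derivative $\partial_k^m$ equals $h^{(n)}(c)\,\xi^m$.
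\end{proof}

\begin{proposition}\label{prop:paths}
Theorem~\ref{thm:main} holds for every continuous non-polynomial $\sigma$, with the stronger conclusion that $\|\varphi(t,\xi)-\x(t)\|\le\varepsilon$ on all of $[0,T]\times C$.
\end{proposition}

\begin{proof}
The velocity along the trajectory from $\xi$, namely $u(t,\xi)=w(t,\varphi(t,\xi))$, is continuous on $[0,T]\times C$. By Weierstrass's theorem it is within $\varepsilon/(2T)$ of a finite sum $\sum_m p_m(t)\xi^m$, where the $p_m$ are $\R^d$-valued polynomials. They are bounded on $[0,T]$, so Lemma~\ref{lem:monomials} lets us replace each $\xi^m$ by a finite combination of functions $\sigma(k\cdot\xi+c)$ with a further total error of at most $\varepsilon/(2T)$. Collecting terms gives an affine map $g$ and a matrix $\theta_1(t)$, polynomial in $t$, such that
\[
\|u(t,\xi)-\theta_1(t)\sigma(g(\xi))\|\le\varepsilon/T\qquad\text{on }[0,T]\times C .
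\]
Set all other weights to zero. Then $\vv(t)=g(\xi)$ for all $t$, and
\[
\|\varphi(t,\xi)-\x(t)\|
=\Big\|\int_0^t\big(u(s,\xi)-\theta_1(s)\sigma(g(\xi))\big)\ud s\Big\|\le\varepsilon .\qedhere
\]
\end{proof}

Taking $u(t,\xi)=(F(\xi)-\xi)/T$ in this argument extends Proposition~\ref{prop:maps} to the same activations.

\end{document}
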